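# One Error per Run: A Lower Bound for Skeleton-Based Prior Correction in Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge priors guide causal structure learning, but some of them may be wrong. Chen et al. correct them post hoc, by reversing or dropping the priors that lie on triangles ("quasi-circles") of the learned graph and learning again. This paper bounds the number of runs that any such strategy needs. A strategy may keep, reverse or omit each prior, and it sees only the learned skeletons. The learner maximizes BIC exactly on sufficient faithful data, either Gaussian or discrete with a common number of states. The $k$ priors are node-disjoint, and each is a possibly reversed edge of a v-structure that lies on no true triangle. The quasi-circle test is then exact for any one prior. Nevertheless, we construct networks with $O(k^2)$ nodes and in-degree three in which one wrong prior hides the orientation of all priors upstream. If priors are reversed independently with probability $\varepsilon\le 1/2$, every strategy that orients all of them after $R$ runs leaves at least $\varepsilon k-R$ errors in expectation. To correct up to $f$ errors deterministically, $f$ runs are necessary and $2f+1$ suffice. Large degrees are essential for Gaussian data: with maximum degree $\Delta$ and fixed tie-breaking, a randomized version of the quasi-circle test succeeds in $O(\Delta^3\log k)$ runs.

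## 1 Introduction

Causal structure learning (CSL) recovers a directed acyclic graph (DAG) from data, often with the help of edges proposed by experts or language models. When such a prior is imposed as a hard constraint, a wrong direction forces the learner to add spurious edges.

Chen, Ban, Wang, Lyu and Chen [1] turned this effect into a diagnostic. They observed that a reversed prior tends to lie on a *quasi-circle*, a pair of directed paths with common endpoints. Their strategy suspects every prior on a quasi-circle of length three, reverses or deletes it, and calls the learner again. Their experiments use an iteration limit of five.

However, the lemmas behind this strategy treat one prior at a time, whereas the strategy tests all priors together. It is therefore unclear whether a few calls can correct many errors, even with better thresholds or a cleverer update rule.

This paper shows that in general they cannot. We allow any adaptive strategy that keeps, reverses or omits priors and observes the entire learned skeleton. As in [1], the data are sufficient, and we take the learner to be an exact BIC maximizer. We consider *clean* instances, where the priors are node-disjoint and each is a possibly reversed v-structure edge on no true triangle. The worst-case number of calls needed to orient all $k$ priors is as follows.

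| Setting | Necessary | Sufficient |
|---|---|---|
| Any number of errors, deterministic | $k$ | $k$ |
| At most $f$ errors, deterministic | $f$ | $2f+1$ |
| Maximum degree $\Delta$, randomized, Gaussian data, fixed tie-breaking | $\Omega(\min\{k,\Delta\})$ | $O(\Delta^3\log k)$ |

The first row says that testing the priors one by one is optimal in the worst case. Randomization and partial correction do not remove the obstacle: on our networks, under independent errors, a call repairs at most one error on average. On the same networks, a single wrong prior makes the strategy of [1] delete every correct prior.

These are limits on one kind of evidence. A method that reads the data, or the arrowheads of a graph learned without priors, is outside the model. With sufficient data it can orient clean priors directly.

Section 2 reviews related work and Section 3 defines the model. Section 4 gives the construction and the lower bounds. Section 5 presents two correction strategies. Section 6 discusses the scope of the results, and Section 7 concludes.

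## 2 Motivation

### 2.1 Causal Learning with Unreliable Priors

Hard constraints restrict the search to graphs containing the priors [2]. Soft approaches estimate how far the priors should be trusted, through a model of the experts [3], a surrogate regression [4] or learned trust parameters [5]. A third approach uses advice only to steer the search or the order of tests, which preserves large-sample correctness [6], [7]. Failures of priors that the data should be able to override are analyzed in [8], for one wrongly forbidden edge at a time. The strategy of [1] differs from these in treating the learner as a black box, so its natural cost is the number of calls.

### 2.2 Query Bounds in Structure Learning

Lower bounds on the number of conditional independence tests are known for testing an equivalence class [9], for learning one [10], and for learning from an unreliable oracle [11]. They do not apply here, since one call to our learner solves a complete structure learning problem. To our knowledge, no earlier work bounds the number of learner calls needed to correct priors.

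### 2.3 Challenges and Innovations

A learned skeleton could carry information about every prior at once. The main task is to build a sparse network in which it reveals only the position of the last wrong prior, however the learner breaks ties. This feedback is a version of the LeadingOnes function, whose black-box complexity is known to be linear [12], and our final counting argument is the standard one for that function. The randomized upper bound adapts the sampling lemma of geometric optimization [13].

## 3 Preliminary

This section specifies the learner and the strategies, and then records two basic lemmas.

### 3.1 Background

**Bayesian Network.** The true DAG is $G$, and the distribution $p$ is Markov and faithful to $G$. It is either a nondegenerate linear Gaussian distribution, or a strictly positive distribution with $r\ge2$ states per variable, for a fixed $r$. Faithful distributions of both kinds exist for every DAG [14]. A DAG $H$ is an *I-map* if $p$ factorizes according to $H$.

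**Dimension.** Let $\mathcal K(H)$ consist of the sets $\{t\}\cup T$ with $t$ a node and $T\subseteq Pa^H(t)$. This is the characteristic imset representation of [15]. The *center* $t$ of such a set is unique by acyclicity. Every clique of the skeleton of $H$ belongs to $\mathcal K(H)$, and the two-element members are exactly the adjacent pairs. The number of parameters is

$$\dim H=\sum_{S\in\mathcal K(H)}\omega_{|S|}.$$

For discrete data, $\omega_s=(r-1)^s$. For Gaussian data, $\omega_1=2$, $\omega_2=1$ and all other weights vanish. In both cases $\omega_2\ge1$.

**Learner.** Given an acyclic set $Q$ of edges, the learner maximizes BIC over the DAGs containing $Q$. BIC is consistent [16], [17]: with probability tending to one, it ranks every I-map above every other DAG, and it prefers the I-map of smaller dimension. "Sufficient data" means that this event holds. The learner then returns an I-map of minimum dimension among those containing $Q$. We call any such DAG *optimal for $Q$*.

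### 3.2 Terminology

An *extra edge* of $H$ is a pair adjacent in $H$ but not in $G$. The set $An(S)$ consists of $S$ and its ancestors in $G$. For an ancestral set $A$, the moral graph $M(A)$ is the skeleton of $G[A]$ with all parents of each node of $A$ joined pairwise.

Three nodes of a DAG form a quasi-circle exactly when they are pairwise adjacent. We therefore call these quasi-circles *triangles*. They are determined by the skeleton.

### 3.3 Clean Priors and Correction Strategies

**Definition (Clean Instance):** A prior set $P=\{e_1,\dots,e_k\}$ is *clean* for $G$ if:

1. no two priors share a node;
2. each $e_i$ is an edge $X_i\to Y_i$ of $G$ or the reverse of that edge;
3. $X_i\to Y_i$ lies on no triangle of $G$, and $Y_i$ has a second parent.

In the classification of [1], all errors are thus reversed direct priors.

A *literal* is a prior $e_i$ or its reverse $Re(e_i)$. It is *correct* if it is an edge of $G$, and *wrong* otherwise. A *query* is a set containing at most one literal for each prior.

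**Definition (Strategy):** In one *call*, a strategy submits a query $Q$ and receives the skeleton of a DAG optimal for $Q$. It may be adaptive, randomized and computationally unbounded, but it has no other access to the data. Its final output is a query, the corrected prior set. It *succeeds* if it outputs all $k$ correct literals.

This covers Algorithms 1 and 2 of [1] as given in pseudocode, as well as the threshold and highest-count variants suggested there.

### 3.4 The Test Is Exact for a Single Prior

The first lemma is standard. It is the directed counterpart of the path criterion for vertex elimination [18].

**Lemma 1 (An order forces edges).** Fix an order $<$ of the nodes and put $A_t=An(\{w:w\le t\})$. For $s<t$, call $s\to t$ *forced* if $M(A_t)$ contains a path from $s$ to $t$ whose interior nodes all come after $t$. A DAG with topological order $<$ is an I-map if and only if it contains all forced edges. Moreover, $\mathcal K(G)\subseteq\mathcal K(H)$ for every I-map $H$.

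**Proof of Lemma 1.** By faithfulness and the moralization criterion [19], $s\to t$ is forced exactly when $s$ and $t$ are dependent given the other predecessors of $t$. For a positive distribution, these edges form the unique minimal I-map for the order [20].

For the last claim, use a topological order of $H$. Let $S\in\mathcal K(G)$ and let $t$ be its last node. Then $S$ is a clique of $M(A_t)$, so every other node of $S$ is a parent of $t$ in $H$. ∎

If $A$ is ancestral, the marginal $p_A$ is Markov and faithful to $G[A]$, so Lemma 1 applies to it as well. An I-map of $p_A$ becomes an I-map of $p$ when each node outside $A$ is given its true parents. We call this DAG its *extension*.

**Lemma 2 (Errors leave traces, and only upstream).** Let the instance be clean.

(a) If an I-map $H$ contains $Y_i\to X_i$, then this edge lies on a triangle of $H$, and $X_i$ meets an extra edge.

(b) Let $H$ be optimal for $Q$, and let $A=An(\{Y_i:(Y_i\to X_i)\in Q\})$. Then every extra edge of $H$ has both ends in $A$.

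**Proof of Lemma 2.** Use a topological order of $H$.

(a) Let $Z$ be a second parent of $Y_i$. It is not adjacent to $X_i$ in $G$. The later node $t$ of $X_i,Z$ comes after $Y_i$, so $X_iZ$ is an edge of $M(A_t)$. By Lemma 1 it is an extra edge of $H$, and $X_i,Y_i,Z$ form a triangle.

(b) Every edge forced for $G[A]$ under the restricted order is also forced for $G$. Hence $H[A]$ is an I-map of $p_A$. Let $H'$ be its extension. It contains $Q$, because each literal either lies inside $A$ or is a true edge into a node outside $A$. By Lemma 1, $\mathcal K(H')\subseteq\mathcal K(H)$. An extra edge not inside $A$ would belong to $\mathcal K(H)\setminus\mathcal K(H')$ and give $\dim H'<\dim H$. ∎

Part (a) is essentially the second case of Lemma 1 in [1]. By part (b), a query without wrong literals returns the true skeleton. Thus a prior submitted alone lies on a triangle if and only if it is wrong, and $k$ calls always suffice.

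## 4 Method

This section constructs the hard network, determines the learner's answer to every query, and derives the lower bounds.

### 4.1 The Masking Network

Let $c=7$ for Gaussian data and $c=r^9$ for discrete data, and put $m=2ck+2$. The DAG $G$ has a root $z_0$ and $k$ blocks. Block $i$ is listed below in topological order. We omit the block index from all nodes except $z_i$ when it is clear.

| Node | Parents in $G$ |
|---|---|
| $u_1$ | $z_{i-1}$ |
| $X$ | $u_1$ |
| $u_l$, for $l=2,\dots,m$ | $u_{l-1},X$ |
| $a_1$ | $u_m$ |
| $a_2$ | $u_m,a_1$ |
| $Y$ | $X,a_1,a_2$ |
| $b_1$ | $X$ |
| $b_2$ | $X,b_1$ |
| $v_m$ | $Y,b_1,b_2$ |
| $v_l$, for $l=m-1,\dots,2$ | $Y,v_{l+1}$ |
| $v_1$ | $Y,v_2,z_{i-1}$ |
| $z_i$ | $u_m,v_m$ |

The network has $O(k^2)$ nodes, in-degree three and maximum degree $m+3$. The priors are $e_i=X_i\to Y_i$. They are clean, since $X$ and $Y$ have no common neighbor and $a_1$ is a second parent of $Y$.

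Let $\phi_i$ exchange $X\leftrightarrow Y$, $u_l\leftrightarrow v_l$ and $a_h\leftrightarrow b_h$ in block $i$, and fix all other nodes. The table shows that $\phi_i$ is an automorphism of the skeleton. In block $i$, define two sets of non-adjacent pairs:

$$T_i=\{Xa_1,\,Xa_2\},\qquad F_i=T_i\cup\{Yb_1,\,Yb_2,\,u_mv_m,\,u_mY,\,v_mX\}.$$

The set $F_i$ is invariant under $\phi_i$.

The idea is as follows. When $Y_j\to X_j$ is imposed, the long $u$-chain makes it expensive to place any ancestor of $z_{j-1}$ before $Y_j$. The learner therefore rebuilds all earlier blocks. Their new skeletons are symmetric and do not show which end of the prior is the cause.

### 4.2 A Wrong Prior Masks Every Prior Upstream

**Theorem 1 (The last wrong literal determines the skeleton).** Let $Q$ be a query on the masking network, and let $j$ be the largest index of a wrong literal in $Q$. In every DAG optimal for $Q$, the set of extra edges is exactly

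$$F_1\cup\dots\cup F_{j-1}\cup T_j. \tag{1}$$

If $Q$ has no wrong literal, there are no extra edges.

**Proof of Theorem 1.** The last statement follows from Lemma 2(b). Otherwise, put $A=An(Y_j)$ and $B=An(z_{j-1})$. The set $B$ consists of $z_0$ and the blocks $i<j$ without their nodes $v_1,\dots,v_{m-1}$. The set $A$ adds the nodes $X,Y,a_1,a_2,u_1,\dots,u_m$ of block $j$.

Let $C$ be the skeleton of $G[A]$ together with the edges (1). The only nodes of $A$ with non-adjacent parents are $Y$ in blocks $i\le j$, and $v_m$ and $z_i$ in blocks $i<j$. It follows that $M(A)\subseteq C$.

*Step 1: a cheap I-map with the extra edges (1).* Order $A$ as follows. Start with $Y,X,a_1,a_2,u_m,\dots,u_1$ of block $j$. For $i=j-1,\dots,1$, continue with

$$z_i,\ u_m,\ v_m,\ \{X,Y\},\ a_1,\ a_2,\ b_1,\ b_2,\ u_{m-1},\dots,u_1,$$

where $X,Y$ are ordered as $Q$ requires, or arbitrarily if $Q$ omits the prior. End with $z_0$. The earlier neighbors of each node in $C$ lie in the clique shown here.

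| Node | Clique containing its earlier neighbors |
|---|---|
| $Y,X,a_1,a_2,u_m$ in block $j$ | $\{X,Y,a_1,a_2\}$ |
| $u_l$ with $l<m$, in any block | $\{X,u_{l+1}\}$ |
| $z_i$ | $\{u_1\}$ of block $i+1$ |
| $u_m,v_m$ in block $i<j$ | $\{z_i,u_m\}$ |
| $X,Y$ in block $i<j$ | $\{u_m,v_m,X,Y\}$ |
| $a_1,a_2$ in block $i<j$ | $\{u_m,X,Y,a_1\}$ |
| $b_1,b_2$ in block $i<j$ | $\{v_m,X,Y,b_1\}$ |

Consider a path in $C$ whose interior comes after both ends. The two path neighbors of its latest interior node are adjacent, so the path can be shortened. Repeating this shows that its ends are adjacent. By Lemma 1, orienting $C$ along the order gives an I-map of $p_A$.

Let $H^*$ be its extension. It contains $Q$, because all literals of index above $j$ are correct. The members of $\mathcal K(H^*)$ centered in $A$ are exactly the cliques of $C$, and the remaining members belong to $\mathcal K(G)$.

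Every member of $\mathcal K(H^*)\setminus\mathcal K(G)$ is therefore a clique of $C$ containing an extra edge. Each extra edge has an end among $a_1,a_2,b_1,b_2,v_m,Y$. So such a clique lies within the nine nodes $X,Y,u_m,v_m,a_1,a_2,b_1,b_2,z_i$ of one block. Thus $\dim H^*-\dim G$ is at most $j(r^9-1)$ for discrete data. It equals $7(j-1)+2$ for Gaussian data. In both cases,

$$\dim H^*-\dim G<ck. \tag{2}$$

Now let $H$ be optimal for $Q$, and fix a topological order of $H$. Since $\mathcal K(G)\subseteq\mathcal K(H)$ and $\omega_2\ge1$, inequality (2) shows that $H$ has fewer than $ck$ extra edges.

*Step 2: all of $B$ comes after $Y_j$.* In this step, unindexed nodes belong to block $j$. Suppose that some $s\in B$ precedes $Y$. Take a directed path of $G$ from $s$ to $z_{j-1}$, and continue it through $u_1,\dots,u_m,a_1,Y$. Call each of $u_2,\dots,u_m$ *early* if it precedes $Y$, and *late* otherwise.

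For a late $u_l$, let $s'$ and $t'$ be the nearest nodes on the path, one on each side of $u_l$, that precede $u_l$ in the order. They exist because $s$ and $Y$ precede $u_l$. The segment from $s'$ to $t'$ is a directed path, so it lies in $An(t')$. Its interior comes after both ends. By Lemma 1, $s'$ and $t'$ are adjacent in $H$.

They are not adjacent in $G$. Indeed, $t'\in\{u_3,\dots,u_m,a_1,Y\}$, and on the part of the path leading to $t'$, its only neighbor is its immediate predecessor. Different late nodes give different pairs, since $u_l$ is the earliest interior node of its segment. Hence there are at most $ck-1$ late nodes.

As $m-1=2ck+1$, at least $ck+2$ nodes are early. They precede their common parent $X$, because $Y\to X$ is in $H$. By Lemma 1 they are pairwise adjacent in $H$. The early node of smallest index is adjacent in $G$ to at most one other early node. It therefore meets at least $ck$ extra edges, a contradiction.

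*Step 3: the optimal skeleton is unique.* By Step 2, $A_t\supseteq B$ for all $t\in B$. Lemma 1 now has two consequences. Every edge of $M(B)$ is an adjacency of $H$. Every 4-cycle of $M(B)$ has a chord in $H$, joining the two neighbors of its latest node. The proof of Lemma 2(a) also shows that $H$ contains $T_j$. Hence the only edges of $C$ that $H$ can lack are $u_mY$ and $v_mX$ in blocks $i<j$.

Call such a block *deficient* if one of these two edges is absent. The cycle $(u_m,X,Y,v_m)$ shows that they cannot both be absent. Suppose that $u_mY$ is absent. Then $v_mX$ is present, and the cycles $(u_m,a_h,Y,v_m)$ force both $v_ma_1$ and $v_ma_2$. We compare $\mathcal K(H)$ with $\mathcal K(H^*)$ in this block.

- A member of $\mathcal K(H^*)$ can be lost only if it is a clique of $C$ containing $u_m$ and $Y$. These cliques are $\{u_m,Y\}\cup T$, with $T\subseteq\{X,a_1,a_2\}$ or $T\subseteq\{X,v_m\}$. There are $1,4,4,1$ of them, of sizes $2,3,4,5$.
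- Take $v_m$, a nonempty subset of $\{a_1,a_2\}$, optionally $X$, and at most one of $u_m,Y$. The result is a clique of $H$ inside $A$ that is not a clique of $C$. It thus belongs to $\mathcal K(H)\setminus\mathcal K(H^*)$. There are $2,7,7,2$ such sets, of sizes $2,3,4,5$.

If $v_mX$ is absent instead, the same argument applies with the nodes exchanged by $\phi_i$. No member of $\mathcal K(H^*)$ is lost outside deficient blocks. With $d$ deficient blocks, therefore,

$$\dim H-\dim H^*\ge d\,(\omega_2+3\omega_3+3\omega_4+\omega_5).$$

Optimality gives $d=0$, so $\mathcal K(H)\supseteq\mathcal K(H^*)$. Any further adjacency would add at least $\omega_2$ to the dimension. Hence $H$ and $H^*$ have the same skeleton. ∎

### 4.3 A Call Repairs at Most One Error on Average

For $x\in\{0,1\}^k$, let $G^x$ be the image of $G$ under all $\phi_i$ with $x_i=1$. Keep the prior set $P$ fixed. It is clean for every $G^x$, and $e_i$ is wrong exactly when $x_i=1$.

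**Theorem 2 (Lower bounds for every strategy).** The following hold even if the strategy knows the construction.

(a) Let the bits $x_i$ be independent, with $\Pr(x_i=1)=\varepsilon\in(0,1/2]$. If a strategy makes at most $R$ calls on $G^x$, its output $\hat P$ satisfies

$$\mathbb E\,[\text{number of wrong literals in }\hat P]\ \ge\ \varepsilon\,\mathbb E|\hat P|-R.$$

(b) Let $1\le f\le k$. A deterministic strategy that succeeds on every $G^x$ with at most $f$ errors needs at least $f$ calls in the worst case.

(c) Let $\Delta\ge2c+5$. A strategy that succeeds with probability at least $2/3$ on every clean instance with $k$ priors and maximum degree at most $\Delta$ needs $\Omega(\min\{k,\Delta\})$ calls in the worst case.

**Proof of Theorem 2.** Fix a query $Q$, and let $j$ be its largest index that is wrong in $G^x$, with $j=0$ if there is none. All $G^x$ have the same skeleton, and each $F_i$ is invariant under the exchanges. For $j>0$, Theorem 1 therefore gives the extra edges

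$$F_1\cup\dots\cup F_{j-1}\cup\phi_j^{x_j}(T_j).$$

The bit $x_j$ is determined by $Q$ and $j$. So the answer to the call is a function of $Q$ and $j$ alone. We may thus answer by scanning the literals of $Q$ in decreasing order of index, revealing their bits, and stopping at the first wrong literal.

(a) Fix the strategy's random choices. Given the history, the unrevealed bits remain independent with their original distribution. Each newly revealed bit ends the scan with probability $\varepsilon$ or $1-\varepsilon$, depending on the submitted direction. Both are at least $\varepsilon$, so a call reveals at most $1/\varepsilon$ new bits in expectation.

The output therefore contains, in expectation, at least $\mathbb E|\hat P|-R/\varepsilon$ literals with unrevealed bits. Each is wrong with conditional probability at least $\varepsilon$.

(b) An adversary runs the same scan. When it reaches a bit that is not yet fixed, it fixes that bit so that the submitted literal is wrong. Each call fixes at most one bit, and every completion of the fixed bits agrees with all answers.

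After at most $f-1$ calls, some bit is still free. Set all free bits to zero, or set exactly one of them to one. Both instances have at most $f$ errors, and no output is correct for both.

(c) Use the construction with $k'=\min\{k,\lfloor(\Delta-5)/(2c)\rfloor\}$ blocks. Add $k-k'$ isolated v-structures, each carrying a correct prior. By Lemma 2(b) and the additivity of dimension, these additions do not change the extra edges. Complete the output arbitrarily so that it orients all $k'$ block priors, and apply (a) to them with $\varepsilon=1/2$. The expected number of errors is at least $k'/2-R$ and at most $k'/3$. Hence $R\ge k'/6$. ∎

By part (a), a strategy with $o(k)$ calls that keeps a constant fraction of the priors cannot lower a fixed error rate $\varepsilon$ by more than $o(1)$. In particular, no fixed iteration limit suffices on these networks.

### 4.4 One Wrong Prior Can Eliminate All Correct Priors

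The strategy of [1] reverses a prior the first time it is suspected. It deletes the prior if the reverse is suspected too.

**Corollary 1 (The wrong prior has the fewest triangles).** Let $k\ge2$ and $x=(0,\dots,0,1)$. In the graph learned from $P$, the only wrong prior lies on two triangles and every correct prior lies on six. After two iterations, the strategy of [1] has deleted all $k-1$ correct priors.

**Proof of Corollary 1.** Apply Theorem 1 with $j=k$. For $i<k$, the common neighbors of the ends of $e_i$ are $u_m,v_m,a_1,a_2,b_1,b_2$. For $e_k$, they are the two other parents of its true effect. Thus every prior is suspected and reversed.

The next query has $j=k-1$. Its first $k-1$ literals lie on triangles again, so they are deleted. ∎

Any threshold that suspects the wrong prior in the first call therefore suspects all correct priors. Ranking by triangle count places the wrong prior last.

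## 5 Certification-Based Prior Correction

Corollary 1 shows that a triangle does not prove a prior wrong. By Lemma 2(a), however, the absence of a triangle proves it correct. This section gives two strategies that act only on evidence of correctness.

### 5.1 Alternating the Undecided Priors

**Algorithm 1 (Alternating Certification).** The input is $P$ and a bound $f$ on the number of errors.

1. Submit the empty query to obtain the true skeleton. Set $W=P$.
2. For $t=1,\dots,2f$, submit $W$ if $t$ is odd and $Re(W)$ if $t$ is even. Accept each submitted literal that points to a node meeting no extra edge, and remove its prior from $W$.
3. Output the accepted literals together with $W$.

**Theorem 3 (Two calls per error suffice).** On every clean instance with at most $f$ errors, Algorithm 1 succeeds with $2f+1$ calls.

**Proof of Theorem 3.** By Lemma 2(a), no wrong literal is accepted. For the analysis, number the priors so that $Y_1,\dots,Y_k$ follow a topological order of $G$. If a correct literal has a larger index than every wrong literal in the query, its node $Y_i$ lies outside the set $A$ of Lemma 2(b). That literal is accepted.

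Suppose that $W$ contains a wrong prior before an odd step, and let $e_j$ be the last one. This step removes all later priors from $W$ and leaves $e_j$. In the next step, $Re(e_j)$ is correct and has the largest index, so it is accepted. After $f$ pairs of steps, $W$ contains no wrong prior. ∎

Thus Theorem 2(b) is tight up to a factor of about two.

### 5.2 Thinning the Undecided Priors

In a network of bounded degree, the triangle test of [1] becomes reliable when it is applied to small random subsets. Here the learner must break ties consistently: it returns the first DAG containing $Q$ in one fixed ranking that refines BIC. Denote this DAG by $H(Q)$.

**Algorithm 2 (Thinned Certification).** Set $\rho=1/(128\Delta^3)$ and $W=P$. Repeat the following steps until $W$ is empty, and then output the accepted literals.

1. Independently for each $e\in W$, submit $e$ with probability $\rho$, submit $Re(e)$ with probability $\rho$, and otherwise omit it.
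2. Accept every submitted literal that lies on no triangle, and remove its prior from $W$.

**Theorem 4 (Bounded degree permits logarithmically many calls).** Assume Gaussian data, consistent tie-breaking and a clean instance of maximum degree at most $\Delta$. Algorithm 2 never accepts a wrong literal. For $0<\delta<1$, it succeeds within $\lceil256\Delta^3\ln(k/\delta)\rceil$ calls with probability at least $1-\delta$.

**Proof of Theorem 4.** The first claim is Lemma 2(a). For the second, fix $W$ and let $Q$ be the random query.

*Step 1: there are few extra edges.* Let $Z$ be the set of nodes to which the literals of $Q$ point. List the nodes outside $Z$ in a topological order of $G$, followed by $Z$. Let $H^\circ$ be the I-map of forced edges for this order. It contains $Q$, because the priors are disjoint true adjacencies. For Gaussian data, $H(Q)$ has no more extra edges than $H^\circ$.

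Let $M$ be the moral graph of $G$, whose maximum degree is at most $\Delta^2$. Consider an extra edge $s\to t$ of $H^\circ$ and a path that forces it.

- If $t\in Z$, then $t$ and the interior of the path lie in one component $K$ of $M[Z]$.
- If $t\notin Z$, then $t$ has no child in $A_t$, so its neighbors in $M(A_t)$ are its parents. Since the edge is extra, the path has a nonempty interior. All nodes of $A_t$ after $t$ belong to $Z$. Hence the interior lies in one component $K$ of $M[Z]$, and $t$ is a child of a node of $K$.

In both cases $s$ is adjacent in $M$ to a node of $K$. The number of extra edges is therefore at most

$$\sum_K |K|(\Delta+1)\cdot|K|\Delta^2\le4\Delta^3\sum_K|K|^2 .$$

The last sum is at most the number of ordered simple paths in $M[Z]$, including single nodes. At most $2|W|\Delta^{2l}$ paths of $M$ with $l$ edges start at a node of a prior in $W$. Each lies in $Z$ with probability at most $\rho^{l+1}$. Thus

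$$\mathbb E\sum_K|K|^2\le\frac{2\rho|W|}{1-\rho\Delta^2}\le4\rho|W|.$$

So $H(Q)$ has at most $16\rho\Delta^3|W|=|W|/8$ extra edges in expectation.

*Step 2: few priors are obscured.* If the node pair of a prior lies on a triangle, then by cleanliness one of its nodes meets an extra edge. An extra edge meets at most two such pairs. Hence, in expectation, at most $|W|/4$ pairs of $W$ lie on triangles of $H(Q)$, whether they were submitted or not.

Let $Q_e$ be $Q$ without the literal of $e$, if any. Let $\beta_e$ be the probability that the pair of $e$ lies on a triangle of $H(Q_e)$. The prior $e$ is omitted with probability at least $1/2$, independently of $Q_e$. Therefore $\sum_{e\in W}\beta_e\le|W|/2$.

*Step 3: unobscured priors are accepted.* Suppose that the pair of $e$ lies on no triangle of $H(Q_e)$. By Lemmas 1 and 2(a), $H(Q_e)$ contains the correct literal of $e$. Adding this literal to $Q_e$ leaves the first-ranked feasible DAG unchanged, so the literal is accepted if it is submitted.

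Thus $e$ leaves $W$ with probability at least $\rho(1-\beta_e)$, and a call removes at least $\rho|W|/2$ priors in expectation. After $R$ calls, $\mathbb E|W|\le k\exp(-\rho R/2)$. Markov's inequality completes the proof. ∎

## 6 Scope and Future Work

The results are theoretical and concern exact BIC maximization with sufficient data. They do not contradict the experiments of [1], which use hill climbing and NOTEARS on finite samples. They measure the correction of the prior set, not the structural Hamming distance of the final graph.

The text of [1] also bans a deleted pair from later searches. Our model does not include such bans. Corollary 1 is unaffected, because the ban starts only after the deletion. With the ban, the final graph in that example lacks $k-1$ true edges.

Two gaps remain. The optimal number of calls for $f$ errors lies between $f$ and $2f+1$. For Gaussian data, the exponent of $\Delta$ lies between one and three, up to logarithmic factors. It would also be useful to extend Section 5 to overlapping priors and to the other error types of [1].

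## 7 Conclusions

This paper studies post-hoc prior correction from the skeletons returned by an exact large-sample BIC learner. Even when the quasi-circle test is exact for each prior alone, one error can mask all priors upstream. Under independent errors, no strategy then repairs more than one error per call on average. On clean instances, alternating certification matches the worst-case bound within a factor of about two. For Gaussian networks of bounded degree with consistent tie-breaking, random thinning reduces the number of calls to $O(\log k)$.
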